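# The Worst-Case Exponent of a Fixed-Point Method for the Resolvent of $S+B^*TB$ Is $1/4+1/d+O(d^{-3/2})$ in Dual Dimension $d$

Claude

*Autonomous unpublished manuscript*

Chen and Tang proposed a fixed-point method for the resolvent of $S+B^*TB$, where $S$ and $T$ are maximal monotone and $B$ is bounded and linear. Its primal error after $k$ steps is $O(k^{-1/4})$ in every Hilbert space. We ask how much faster it must converge when the dual space has a fixed finite dimension $d$. For every admissible constant step size and relaxation parameter, we prove that the worst-case exponent is strictly larger than $1/4$ and equals $1/4+1/d+O(d^{-3/2})$ as $d\to\infty$. The upper bound on the error requires no smoothness or error bound condition. The lower bounds use problems that depend on $k$. As an application, we show that the rate $k^{-1/2}$, familiar from convex minimization, already fails for linear complementarity problems with $d=7$. The exact exponent for an individual $d$ is not determined.

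## 1. Introduction

The constrained form of the denoising model of Rudin, Osher, and Fatemi [1] is

$$\min_{x\in K}\ \tfrac12\|x-u\|^2+\varphi(Bx),\tag{1}$$

where $K$ is a closed convex set, $\varphi$ is convex, and $B$ is linear. Chen and Tang [2] treated (1) as an instance of the problem of computing

$$x^*=J_{S+B^*TB}(u).\tag{2}$$

Here $S$ and $T$ are maximal monotone operators on real Hilbert spaces $H$ and $G$, the operator $B:H\to G$ is bounded and linear, and $J_A=(\mathrm{Id}+A)^{-1}$. With constant parameters and a rescaled dual variable, their method is

$$x_k=J_S(u-B^*y_k),\qquad y_{k+1}=(1-\lambda)y_k+\lambda J_{\gamma T^{-1}}(y_k+\gamma Bx_k).\tag{3}$$

After the normalization $\|B\|\le1$, they obtain $x_k\to x^*$ whenever the dual iteration has a fixed point and

$$0<\gamma<2,\qquad 0<\lambda<2-\gamma/2.\tag{4}$$

They left the rate of convergence for future work.

Standard estimates give $\|x_k-x^*\|=O(k^{-1/4})$ and make no use of the dimension. However, the whole state of (3) is the bounded vector $y_k\in G$. If $\dim G=d$ is finite, this vector must keep returning close to its earlier positions. *Does this force the primal sequence to converge at a better polynomial rate, and if so, by how much?*

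Let $E_d(k)$ be the largest possible value of $\|x_k-x^*\|$ when $\dim G\le d$ and $y_0$ is within distance $1$ of a fixed point. We prove that, for $d\ge2$ and all sufficiently large $k$,

$$\frac14+\frac1d-\frac{A\log d}{d^2}\ \le\ \frac{-\log E_d(k)}{\log k}\ \le\ \frac14+\frac1d+\frac{A}{d^{3/2}},\tag{5}$$

where $A$ is an absolute constant. We also show that the exponent exceeds $1/4$ for every finite $d$, and that it is at most $7/16$ for $d\ge7$. In particular, the exponent does not stabilize in any finite dimension.

### 1.1. Existing Work

Method (3) is forward-backward splitting applied to a dual problem. It extends algorithms of Moudafi [3] and Combettes et al. [4]. When both operators are subdifferentials, $\lambda=1$, and $\gamma\le1$, the primal error is $O(k^{-1/2})$ [5, Chapter 12]. For related splitting methods under strong convexity or strong monotonicity, Davis and Yin [6, 7] obtained the exponent $1/2$ for the best iterate and $1/4$ for the last iterate. These bounds do not depend on the dimension.

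Gu and Yang [8] found the exact worst-case residual of the proximal point algorithm, which is the same in all dimensions $d\ge2$. Dimension-dependent last-iterate bounds for the subgradient method were obtained by Beretta et al. [9]. We know of no earlier improvement of the exponent $1/4$ for (3) that holds uniformly over all maximal monotone operators in a given dimension $d\ge2$. Table 1 summarizes the comparison.

**Table 1:** Exponents $\alpha$ in the worst-case primal error $k^{-\alpha}$.

| Problem class | Exponent | Source |
|---|---|---|
| Two subdifferentials, $\lambda=1$, $\gamma\le1$ | at least $1/2$ | [5] |
| Maximal monotone, any dimension | at least $1/4$ | Remark 5; compare [6, 7] |
| Maximal monotone, $\dim G=d$ | $1/4+1/d+O(d^{-3/2})$ | Corollary 17 |
| Linear complementarity, $\dim G=7$ | at most $7/16$ | Theorem 19 |

Several of our tools are classical. Dafermos and Slemrod [10] showed that contraction semigroups act isometrically on their limit sets, and Lemma 6 is a quantitative statement in the same spirit. Lemma 7 is the usual counting argument for Bohr sets [11]. Lemma 8 adapts the proofs of the Bernstein and Marchaud inequalities [12]. Building an operator from finitely many prescribed values is standard in performance estimation [13].

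Section 2 collects the basic estimates. Sections 3 and 4 prove the upper and lower bounds on $E_d(k)$. Section 5 treats nonnegativity constraints, and Section 6 lists what remains open.

## 2. Preliminaries

Fix $\gamma$ and $\lambda$ satisfying (4). The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\gamma,\lambda,d$, and the integers fixed in a statement, but not on $k$ or the problem data. We write $a\asymp b$ if $cb\le a\le Cb$. The normal cone operator of $K$ is $N_K$, and $a_+=\max\{a,0\}$.

**Definition 1 (worst-case error).** $E_d(k)$ is the supremum of $\|x_k-x^*\|$ over all instances of (3) with $\dim G\le d$, $\|B\|\le1$, and $\|y_0-y^*\|\le1$ for some fixed point $y^*$. The space $H$ is arbitrary, and $x^*=J_S(u-B^*y^*)$ is the solution of (2).

Scaling $u$, $y_0$, and the graphs of $S$ and $T$ gives $\|x_k-x^*\|\le E_d(k)\|y_0-y^*\|$ for any initial distance.

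**Lemma 2 (see [14]).** *The following hold in a real Hilbert space.*

(i) *The resolvent of a maximal monotone operator is everywhere defined and firmly nonexpansive.*

(ii) *Every monotone operator has a maximal monotone extension.*

(iii) *A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

(iv) *A maximal monotone operator with bounded domain is surjective.*

**Lemma 3.** *Suppose that one step of (3) produces $x,y_+$ from $y$, and $x',y'_+$ from $y'$. Then*

$$\|y_+-y'_+\|^2+c\|(y-y_+)-(y'-y'_+)\|^2+c\|x-x'\|^2\le\|y-y'\|^2,\tag{6}$$

*where $c$ depends only on $\gamma$ and $\lambda$.*

*Proof.* Put $w=y-y'$ and $z=x-x'$, and write $y_+-y'_+=w-\lambda r$. Lemma 2(i) gives $\langle w-r,r+\gamma Bz\rangle\ge0$ and $-\langle w,Bz\rangle\ge\|z\|^2$. Hence

$$\|w\|^2-\|w-\lambda r\|^2\ge\lambda\left((2-\lambda)\|r\|^2-2\gamma\|r\|\|z\|+2\gamma\|z\|^2\right).$$

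By (4), this quadratic form in $\|r\|$ and $\|z\|$ is positive definite. $\square$

For an instance as in Definition 1, set

$$e_t=x_t-x^*,\qquad D_p(t)=\|y_{t+p}-y_t\|^2.$$

By (6), both $\|y_t-y^*\|$ and $D_p(t)$ are nonincreasing in $t$, and $\sum_tD_1(t)\le C$. Summing (6) therefore yields

$$\sum_{t\ge0}\|e_t\|^2\le C,\qquad \sum_{t=a}^{b-1}\|e_{t+p}-e_t\|^2\le C\big(D_p(a)-D_p(b)\big),\qquad D_1(t)\le\frac{C}{t+1}.\tag{7}$$

**Lemma 4.** *Let $X_0,\dots,X_{N-1}$ be vectors in a Hilbert space, and let $\sum_l\|X_l\|^2\le\Xi$. Then*

$$\|X_0\|^2\le\frac{\Xi}{N}+2\sqrt{\Xi}\,\Big(\sum_{l<N-1}\|X_{l+1}-X_l\|^2\Big)^{1/2}.$$

*Proof.* Some $l$ satisfies $\|X_l\|^2\le\Xi/N$. Write $\|X_0\|^2-\|X_l\|^2=\sum_{j<l}\langle X_j+X_{j+1},X_j-X_{j+1}\rangle$ and apply the Cauchy–Schwarz inequality. $\square$

**Remark 5.** Taking $X_l=e_{k+l}$ and letting $N\to\infty$ gives $\|e_k\|\le Ck^{-1/4}$ in any dimension. To improve this bound, we must show that $\sum_t\|e_t\|^2$ cannot be concentrated in a short time interval.

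## 3. An Upper Bound for the Error in Computing the Resolvent

Fix $k$ and an instance as in Definition 1. Embed $G$ in $\mathbb R^d$ and translate the dual sequence so that $y^*=0$. Then $\|y_t\|\le1$.

For a finite interval $I$ of nonnegative integers and a Borel subset $Z$ of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, define

$$\hat y_I(\omega)=\sum_{t\in I}y_te^{-\mathrm i\omega t},\qquad F_I(Z)=\frac1{2\pi|I|}\int_Z\hat y_I(\omega)\hat y_I(\omega)^*\,d\omega,\qquad \nu_I=\operatorname{tr}F_I.$$

Each $F_I(Z)$ is a positive semidefinite $d\times d$ matrix. The measure $\nu_I$ is symmetric, has no atoms, and has mass at most $1$. Let $\bar D_p(I)$ be the mean of $D_p(t)$ over $t\in I$. Parseval's identity, with at most $p$ boundary terms at each end of $I$, gives

$$\Big|\bar D_p(I)-\int|e^{\mathrm ip\omega}-1|^2\,d\nu_I(\omega)\Big|\le\frac{5p}{|I|}.\tag{8}$$

The first lemma shows that one short list of frequencies describes the orbit on all time intervals simultaneously.

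**Lemma 6.** *Let $0<\eta<1$ and $\beta_I=201d^4/(\eta^2|I|)$. There is a set $\Omega=\{0,\pi,\pm\omega_1,\dots,\pm\omega_m\}$ with $m\le d/2$ such that*

$$\nu_I\{\omega:\operatorname{dist}(\omega,\Omega)>3\beta_I\}\le2(d+1)\eta\qquad\text{whenever }|I|\le k.\tag{9}$$

*Proof.* For two intervals $I,I'$, let $g(t,s)=\langle y_t,y_s\rangle$ on $I\times I'$, and let $g=0$ elsewhere. In the identity

$$2\langle y_t,y_s\rangle=\|y_t\|^2+\|y_s\|^2-\|y_t-y_s\|^2,$$

each squared norm is monotone along the diagonals $t-s=\text{const}$. Thus $|g|\le1$, and $g$ has total variation at most $5$ along each diagonal. At most $|I|+|I'|$ diagonals meet $I\times I'$. Parseval's identity in two variables gives

$$\iint|e^{\mathrm ip(\omega-\omega')}-1|^2\operatorname{tr}\big(F_I(d\omega)F_{I'}(d\omega')\big)=\frac{\sum_{t,s}|g(t+p,s+p)-g(t,s)|^2}{|I||I'|}\le\frac{20p}{\min\{|I|,|I'|\}}.$$

The measure on the left is nonnegative. If $\operatorname{dist}(\omega,\omega')\ge\beta$, the mean of the integrand over $1\le p\le\lceil2\pi/\beta\rceil$ is at least $1$. Therefore

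$$\operatorname{tr}\big(F_I(Z)F_{I'}(Z')\big)\le\frac{200}{\beta\min\{|I|,|I'|\}}\qquad\text{if }\operatorname{dist}(Z,Z')\ge\beta.\tag{10}$$

We claim that there are no $d+1$ pairs $(I_j,Z_j)$ satisfying

$$\nu_{I_j}(Z_j)\ge\eta,\qquad \operatorname{dist}(Z_j,Z_l)\ge\max\{\beta_{I_j},\beta_{I_l}\}\quad(j\ne l).\tag{11}$$

Indeed, a unit leading eigenvector $v_j$ of $F_{I_j}(Z_j)$ satisfies $F_{I_j}(Z_j)\succeq(\eta/d)v_jv_j^*$. Then (10) gives $|v_j^*v_l|<1/d$ for $j\ne l$. The Gram matrix of these $d+1$ vectors in $\mathbb C^d$ is strictly diagonally dominant, which is impossible.

Call $\omega$ *heavy* for $I$ if the closed arc of radius $\beta_I$ about $\omega$ has $\nu_I$-mass at least $\eta$. Start with $\Omega=\{0,\pi\}$ and consider the lengths $k,k-1,\dots,1$ in turn. As long as an interval $I$ of the current length has a heavy $\omega$ with $\operatorname{dist}(\omega,\Omega)>3\beta_I$, add $\pm\omega$ to $\Omega$. The radii never decrease, so the arcs about the added points satisfy (11). Hence at most $d$ points are added.

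Now fix $I$, and let $Z$ be the set in (9). It contains no heavy point. If (9) fails, cut $\mathbb T$ into $2(d+1)$ consecutive arcs, each meeting $Z$ in mass at least $\eta$. Take the parts of $Z$ in every second arc. Their mutual distances are at least $\beta_I$, since otherwise an entire intermediate arc would lie within $\beta_I$ of a point of $Z$ and make it heavy. These $d+1$ sets satisfy (11), a contradiction. $\square$

Fix $0<\rho\le1/2$, and take $\Omega$ from Lemma 6 with $\eta=\rho^4$. Call an integer $p\ge0$ a *return time* if $\operatorname{dist}(p\omega,0)\le\rho$ for every $\omega\in\Omega$. Let $\mathcal R(W)$ be the set of return times in $[0,W]$.

**Lemma 7.** *For $W\ge0$ and $0<\delta<1$,*

$$|\mathcal R(W)|\ge c\rho^{d/2}W,\qquad |\mathcal R(\delta W)|\ge c\delta|\mathcal R(W)|.$$

*Proof.* Divide $\mathbb T$ into $\lceil2\pi/\rho\rceil$ equal arcs. Classify the integers $p\in[0,W]$ by their parity and by the arcs containing $p\omega_1,\dots,p\omega_m$. Subtracting the least element of a largest class from all its elements proves the first bound.

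For the second bound, cover $[0,W]$ by at most $2/\delta$ intervals of length $\delta W$. Classify $\mathcal R(W)$ by these intervals and by the signs of the representatives of $p\omega_j$ in $[-\rho,\rho]$. Subtract in the same way. $\square$

We call $(a,W,\Delta,\Xi)$ *admissible* if $a\ge0$ and $1\le W\le k$ are integers and

$$D_q(t)-D_q(t+W)\le\Delta,\qquad \sum_{s=t}^{t+W-1}\|e_s\|^2\le\Xi\qquad(t\ge a,\ q\ge1).\tag{12}$$

The next lemma improves both bounds when the window is shortened to a return time.

**Lemma 8.** *Let $(a,W,\Delta,\Xi)$ be admissible, with $\Delta\ge\rho^2$. Put $\delta=\rho^9/(603d^4)$, and let $p$ be a return time with $1\le p\le\delta W$. Then $(a+W,p,\Delta',\Xi')$ is admissible for*

$$\Delta'=C\rho\sqrt\Delta\,\log(1/\rho),\qquad \Xi'=C\big(\rho\sqrt{\Delta\Xi}+\rho^9\Xi\big).$$

*Proof.* Since $D_q\le4$, we may assume that $\Delta\le4$. Fix $t\ge a+W$, and let $I=[t-W,t)$ and $I'=I+2W$. For all $q\ge1$ and $t\le s\le t+W$,

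$$\bar D_q(I')\le D_q(s)\le\bar D_q(I)\le\bar D_q(I')+2\Delta.\tag{13}$$

*Step 1: averaged distances.* For an integer $l\ge1$, set $q=lp$ and $\sigma=l\rho$. Our choice of $\delta$ gives $3\beta_Ip\le\rho$. By Lemma 6, the set where $\operatorname{dist}(q\omega,0)>2\sigma$ has mass at most $C\rho^4$ for both $\nu_I$ and $\nu_{I'}$. Both $\rho^4$ and $q/W$ are at most $\min\{\sigma^4,\sigma^2\Delta\}$. Using (8) and the identity $4|z-1|^2-|z^2-1|^2=|z-1|^4$ for $|z|=1$, we obtain

$$\bar D_q(I)\le C\sigma^2,\qquad 4\bar D_q(I)-\bar D_{2q}(I)\le C\sigma^4.\tag{14}$$

We also claim that

$$\bar D_q(I)-\bar D_q(I')\le C\sigma^2\Delta.\tag{15}$$

For $\sigma>1/2$, this follows from (13). Otherwise, fix a smooth even function $\psi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$. Extend

$$\phi(\theta)=|e^{\mathrm i\theta}-1|^2\psi(\theta/\sigma)$$

periodically from $[-\pi,\pi]$. Since $\phi$ is even and $\phi(0)=0$, its Fourier series can be written as $\phi(\theta)=\sum_{j\ge1}b_j|e^{\mathrm ij\theta}-1|^2$. The bounds $\|\phi\|_{L^1}\le C\sigma^3$ and $\|\phi'''\|_{L^1}\le C$ give $|b_j|\le C\min\{\sigma^3,j^{-3}\}$. Thus $\sum|b_j|\le C\sigma^2$ and $\sum j|b_j|\le C\sigma$.

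Apply (8) to the shifts $jq$, and then use (13). This gives

$$\begin{aligned}\bar D_q(I)-\bar D_q(I')&\le\int\phi(q\omega)\,d(\nu_I-\nu_{I'})+C\sigma^2\Delta\\&\le\sum_{j\ge1}|b_j|\Big(2\Delta+\frac{10jq}{W}\Big)+C\sigma^2\Delta,\end{aligned}$$

which proves (15).

*Step 2: second differences.* Suppose that $\sigma\le\sqrt\Delta$. Then $q\le W$. The parallelogram law, (13), (14), and (15) for the shift $2q$ give

$$\begin{aligned}\|y_{t+2q}-2y_{t+q}+y_t\|^2&=2D_q(t)+2D_q(t+q)-D_{2q}(t)\\&\le4\bar D_q(I)-\bar D_{2q}(I')\le C\sigma^2\Delta.\end{aligned}\tag{16}$$

Moreover, $D_q(t)\le C\sigma^2\le C\sigma\sqrt\Delta$. Both estimates hold for every $t\ge a+W$.

*Step 3: the bound $\Delta'$.* Fix any shift $q'\ge1$, and put $w_t=y_{t+q'}-y_t$ and $f(t)=\|w_t\|^2$. Since $\|w_t\|\le2$, Step 2 gives

$$\begin{aligned}f(t+2q)-2f(t+q)+f(t)&=2\langle w_{t+q},w_{t+2q}-2w_{t+q}+w_t\rangle\\&\quad+\|w_{t+2q}-w_{t+q}\|^2+\|w_{t+q}-w_t\|^2\\&\le C\sigma\sqrt\Delta.\end{aligned}$$

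Hence the slopes $v_l=(f(t)-f(t+lp))/l$ satisfy $v_l-v_{2l}\le C\rho\sqrt\Delta$ whenever $l\rho\le\sqrt\Delta$.

Let $L$ be the largest power of $2$ with $L\rho\le\sqrt\Delta$. By (12), $v_L\le\Delta/L\le2\rho\sqrt\Delta$. Summing over the powers of $2$ below $L$ gives $f(t)-f(t+p)=v_1\le\Delta'$.

*Step 4: the bound $\Xi'$.* Let $X_l=(e_{t+lp+s})_{0\le s<p}\in H^p$ for $0\le l<\lfloor W/p\rfloor$. Their squared norms sum to at most $\Xi$. By (7), (13), and (15),

$$\sum_l\|X_{l+1}-X_l\|^2\le C\big(D_p(t)-D_p(t+W)\big)\le C\rho^2\Delta.$$

Lemma 4 now gives $\|X_0\|^2\le\Xi'$. $\square$

Iterating this lemma gives the first main result.

**Theorem 9.** *Assume (4), and let $d,n\ge1$ be integers. For all $k\ge2$,*

$$E_d(k)\le Ck^{-\alpha}\sqrt{\log k},\qquad \alpha=\frac14+\frac{1-(n+2)2^{-n-1}}{d+18n}.\tag{17}$$

*In particular, the choice $n=1$ gives $\alpha=1/4+1/(4d+72)$.*

*Proof.* By (7), we may assume that $k$ is large. Set

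$$\rho=k^{-1/(d+18n)},\qquad W_0=\lfloor k/2\rfloor,\qquad W_{i+1}=\max\mathcal R(\delta W_i),$$

with $\delta$ as in Lemma 8. Since $\mathcal R(W_{i+1})=\mathcal R(\delta W_i)$, Lemma 7 gives

$$W_n+1\ge|\mathcal R(W_n)|\ge c\rho^{d/2+9n}k=c\sqrt k.$$

The quadruple $(0,W_0,4,C)$ is admissible. By Lemma 8 and induction, so is $(a_i,W_i,\Delta_i,\Xi_i)$ for $i\le n$, where $a_i=\sum_{j<i}W_j\le k$ and

$$\Delta_i=C\rho^{2-2^{1-i}}\log^2k,\qquad \Xi_i=C\rho^{4-(i+2)2^{1-i}}\log^2k.$$

Apply Lemma 4 to $e_k,\dots,e_{k+W_n-1}$ and use (7). We obtain

$$\|e_k\|^2\le\Xi_n/W_n+C\sqrt{\Xi_n/k}\le C\sqrt{\Xi_n/k},$$

which is (17). $\square$

**Remark 10.** The proof uses the algorithm only through (6). It therefore also bounds the error of the shadow sequence $J_Ay_k$ of Douglas–Rachford splitting in $\mathbb R^d$, provided that a solution exists and $A$ is $\mu$-strongly monotone. Indeed, the reflection $2J_A-\mathrm{Id}$ then decreases squared distances by at least $4\mu\|J_Ay-J_Ay'\|^2$, and the parallelogram law gives (6) with a constant depending on $\mu$.

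## 4. Lower Bounds for the Error

We construct an orbit first and fit an operator to it afterward. Throughout this section, $k$ is sufficiently large and $\kappa=1/(\lambda\gamma)$.

Sequences are indexed by $0,\dots,k$ and an extra symbol $*$, at which they take the value $0$. For a pair of indices $(t,t')$, we write $[w]=w_t-w_{t'}$. Inequalities involving brackets are asserted for all pairs.

A *trajectory* is a sequence $y_0,\dots,y_{k+1}$ in a Euclidean space. With $r_t=y_t-y_{t+1}$, its *surplus* is

$$\Sigma=\langle[r],[y]\rangle-\kappa\|[r]\|^2.$$

Surpluses add under direct sums.

**Lemma 11.** *Suppose that a trajectory in $\mathbb R^d$ has $\|y_0\|\le C$ and $\Sigma\ge[\xi]^2$ for a real sequence $\xi$. Then $E_d(k)\ge c|\xi_k|$. The corresponding instance can be chosen with $H=\mathbb R^{d+1}$, $\|B\|=1$, $T=N_{\{0\}}$, and $S+B^*TB$ maximal monotone.*

*Proof.* Let $B$ be the projection onto the first $d$ coordinates, and let $u=0$. Put $x_t=(-\kappa r_t,\sqrt\kappa\,\xi_t)$ and $w_t=-B^*y_t-x_t$. Then

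$$\langle[x],[w]\rangle=\kappa(\Sigma-[\xi]^2)\ge0.$$

Extend the pairs $(w_t,x_t)$ to a maximal monotone operator $A$. Let $K$ be a closed ball containing every $w_t$ in its interior. By Lemma 2, $S=(A+N_K)^{-1}$ is maximal monotone and has full domain. Hence $S+B^*TB=S+N_{\ker B}$ is maximal monotone.

We have $J_S(-B^*y_t)=x_t$ and $J_{\gamma T^{-1}}=\mathrm{Id}$. Thus (3) generates the given trajectory, with $y^*=0$ and $x^*=0$. Rescaling completes the proof. $\square$

We identify $\mathbb C$ with $\mathbb R^2$ and set $c_1=\min\{1/(16\kappa+1),\lambda/5\}$.

**Definition 12.** An *oscillator* with frequency $\omega\ge0$, damping $\Lambda$, and input $g$ is a trajectory in $\mathbb C$ satisfying

$$z_{t+1}=e^{\mathrm i\omega}\big((1-\Lambda)z_t-g_t\big),\qquad 0<\Lambda\le c_1,\quad \omega^2\le c_1\Lambda.\tag{18}$$

If $\omega=0$ and the data are real, it occupies only one dimension. The *signal* of a family of oscillators is $s_t=\sum_j\operatorname{Re}z^j_t$.

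For $h>0$ and an integer $1\le\tau\le k$, a real sequence $s$ has an *$(h,\tau)$-ramp* if

$$s_t\le s_{k-\tau}\quad(0\le t\le k-\tau),\qquad s_{t+1}-s_t\ge h/\tau\quad(k-\tau\le t<k).$$

For an oscillator, $r_t=(1-\zeta)z_t+e^{\mathrm i\omega}g_t$, where $\zeta=(1-\Lambda)e^{\mathrm i\omega}$. Here $\operatorname{Re}(1-\zeta)\ge\Lambda$ and $|1-\zeta|\le\Lambda+\omega$. Consequently,

$$\begin{aligned}\langle[r],[z]\rangle&\ge(\Lambda-\omega^2/2)|[z]|^2+\langle[g],[z]\rangle-|[g]|^2/2,\\|[r]|^2&\le4(\Lambda^2+\omega^2)|[z]|^2+2|[g]|^2.\end{aligned}$$

With $C_1=2\kappa+1/2$, our choice of $c_1$ gives

$$\Sigma\ge\frac\Lambda2|[z]|^2+\langle[g],[z]\rangle-C_1|[g]|^2.\tag{19}$$

The next lemma converts a ramp into surplus. Write $\chi^\tau_t=(t-k+\tau)_+/\tau$.

**Lemma 13.** *Suppose that the signal of $M\le d$ oscillators has an $(h,\tau)$-ramp, that $s_{k-\tau}\ge0$, and that all frequencies and dampings are at most $1/\tau$. Then there is a trajectory with the same initial point such that*

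$$\Sigma\ge c\frac{h^2}{\tau}[\chi^\tau]^2-C\sum_j\frac{|[g^j]|^2}{\Lambda_j}.\tag{20}$$

*Proof.* Add $f_t=\varepsilon(h/\tau)\chi_t^\tau$ to every input. The states are unchanged up to time $k-\tau$. Afterward, up to time $k$, each state changes by at most $\varepsilon h$. Since $|1-\zeta|\le2/\tau$, each increment changes by at most $3\varepsilon h/\tau$.

For $\varepsilon\le1/(6M)$, the new signal $\tilde s$ therefore has an $(h/2,\tau)$-ramp. As $\tilde s_*=0\le\tilde s_{k-\tau}$, we get $[\chi^\tau][\tilde s]\ge(h/2)[\chi^\tau]^2$ for all pairs.

Sum (19) over the new oscillators, using $\langle[g^j],[\tilde z^j]\rangle\ge-\Lambda_j|[\tilde z^j]|^2/2-|[g^j]|^2/(2\Lambda_j)$. This gives

$$\Sigma\ge[f][\tilde s]-2C_1M[f]^2-C\sum_j|[g^j]|^2/\Lambda_j.$$

A sufficiently small $\varepsilon$ yields (20). $\square$

Thus we want a ramp that is high and short. Adding one oscillation shortens a ramp while preserving the order of its height.

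**Lemma 14.** *Let $s$ have an $(h,\tau)$-ramp. Let $a>0$ and $0\le a_t\le a$, with $a_t=a$ for $t\ge k-\tau$. Suppose that the integer $\tau'$ satisfies $1\le\tau'\le\tau/2$ and $a(\tau'/\tau)^2\le h/4$. Then*

$$s_t+a_t\cos\frac{k-t+\tau'}{\tau}$$

*has an $(h',\tau')$-ramp, where $h'=\frac a2(\tau'/\tau)^2$.*

*Proof.* Put $\theta=\tau'/\tau$. On $[k-\tau,k]$, the argument of the cosine lies in $[\theta,3/2]$. There $s$ increases, and the added term has increments at least $a\sin\theta/\tau\ge h'/\tau'$.

For $t\le k-\tau$, we have $s_t\le s_{k-\tau'}-h/2$. The added term exceeds its value at $k-\tau'$ by at most $a(1-\cos2\theta)\le2a\theta^2\le h/2$. $\square$

We always take $\tau'$ to be the largest power of $2$ with $a(\tau'/\tau)^2\le h/4$. Then

$$h'\asymp h,\qquad \tau'\asymp\tau\sqrt{h/a}.\tag{21}$$

On the new ramp, the added cosine is at least $\cos1>1/2$.

**Lemma 15.** *For each $m\ge1$, there is a constant $C_2$ with the following property. If $C_2k^{-1/(m+1)}\le h\le1$, then there are one real and $m$ complex oscillators, with zero inputs and initial states bounded by $4$, whose signal has an $(h',\tau)$-ramp with*

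$$h'\asymp h,\qquad \tau\asymp kh^{1+m/2}.$$

*Moreover, $\tau$ is a power of $2$, $s_{k-\tau}\ge0$, and all frequencies and dampings are at most $1/\tau$.*

*Proof.* Let $\tau_0$ be the largest power of $2$ not exceeding $hk$. The sequence $t/(32k)$ has a $(\tau_0/(32k),\tau_0)$-ramp. Apply Lemma 14 with $a_t=1$ a total of $m$ times. We obtain $\tau_i\asymp kh^{1+i/2}$ and a ramp of height $h'\asymp h$ and length $\tau=\tau_m$ for

$$s^0_t=\frac t{32k}+\sum_{i<m}\cos\frac{k-t+\tau_{i+1}}{\tau_i}.$$

For a small constant $\varepsilon>0$, take

$$z_t=-\tfrac14(1-1/k)^t,\qquad z^i_t=(1-\varepsilon/k)^{t-k}e^{\mathrm i(t-k-\tau_{i+1})/\tau_i}\quad(0\le i<m).$$

Their signal satisfies $s_t-s^0_t=(z_t-t/(32k))+q_t$. The term in parentheses has increments at least $1/(32k)$. The term $q_t$, which comes from the damping of the cosines, satisfies

$$|q_t|\le C\varepsilon(k-t)/k\quad(0\le t\le k),\qquad |q_{t+1}-q_t|\le C\varepsilon/k\quad(k-2\tau\le t<k).$$

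For small $\varepsilon$, the sequence $s-s^0$ therefore increases on $[k-2\tau,k]$. For $t\le k-2\tau$, its value at $k-\tau$ exceeds its value at $t$ by at least $(1/64-2C\varepsilon)(k-t)/k\ge0$. Hence $s$ has the same ramp as $s^0$. Also, $s_{k-\tau}\ge1/2-1/4>0$.

Finally, (18) requires $\tau_{m-1}^{-2}\le c_1\varepsilon/k$. This holds for large $C_2$, because $\tau_{m-1}\asymp kh^{(m+1)/2}$. $\square$

Without an input, an oscillator of frequency much larger than $k^{-1/2}$ dies out long before time $k$. Part (ii) of the next theorem avoids this restriction by exciting faster oscillators shortly before time $k$.

**Theorem 16.** *Assume (4). For all sufficiently large $k$, we have $E_d(k)\ge ck^{-\alpha}$ in each of the following cases, where $m,j,n$ are integers.*

(i) *$m\ge1$, $d\ge2m+1$, and*

$$\alpha=\frac14+\frac3{4(m+1)}.$$

(ii) *$m\ge3$, $j\ge7$, $n\ge1$, $d\ge2(m+j+n+2)$, and*

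$$\alpha=\frac14+\frac{1+4/(j+2)+2^{-n-1}}{2(m+1)}.$$

*Proof.* In both parts, let $h=C_2k^{-1/(m+1)}$.

(i) Lemma 15 gives a ramp of length $\tau\asymp\sqrt{kh}$. Lemmas 13 and 11 yield $E_d(k)^2\ge ch^2/\tau\asymp k^{-1/2}h^{3/2}$.

(ii) We take the direct sum of three trajectories.

*First trajectory.* Put $\hat h=h^{4/(j+2)}$. Since $4(j+1)<(j+2)(m+1)$, Lemma 15 applies with $j$ and $\hat h$. The ramp length is $W\asymp kh^2$. Write $\chi=\chi^W$. Lemma 13 gives a trajectory in $\mathbb R^{2j+1}$ with

$$\Sigma_1\ge3\beta[\chi]^2,\qquad \beta\asymp\hat h^2/W.$$

In particular, $\beta W\to0$ as $k\to\infty$.

*Second trajectory.* Choose a power of $2$, denoted by $P$, with $P\asymp\sqrt k$ and $P^{-2}\le c_1/k$. Take the oscillator with frequency $1/P$, damping $1/k$, initial state $1$, and input $g_t=\beta\chi_t^2z_t$. Then

$$z_t=b_te^{\mathrm it/P},\qquad b_{t+1}=(1-1/k-\beta\chi_t^2)b_t,$$

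so $c\le b_t\le1$. Direct calculation gives

$$\langle[\chi^2z],[z]\rangle=|[\chi z]|^2-[\chi]^2\langle z_t,z_{t'}\rangle,\qquad |[\chi^2z]|\le|[\chi z]|+|[\chi]|.$$

For large $k$, (19) therefore implies $\Sigma_2\ge(\beta/2)|[\chi z]|^2-2\beta[\chi]^2$. Define

$$Q=[\chi]^2+\chi_t\chi_{t'}|e^{\mathrm it/P}-e^{\mathrm it'/P}|^2,$$

where the last term is $0$ if either index is $*$. Since $|[\chi z]|^2$ is at least $b_tb_{t'}$ times that last term,

$$\Sigma_1+\Sigma_2\ge c\,\frac{\hat h^2}{W}\,Q.\tag{22}$$

*Third trajectory.* Start from the oscillators of Lemma 15 for $m$ and $h$, and call their ramp length $\tau_0\asymp\sqrt{kh}$. For a small constant $\varepsilon$, apply Lemma 14 another $n$ times, with amplitudes

$$a^{(i)}=\varepsilon\hat h\,\tau_i/P\qquad(0\le i<n).$$

By (21), the heights remain of order $h$, and

$$\frac{\tau_i}{P}\asymp\frac h{\hat h}\Big(\frac{\hat h}{\sqrt h}\Big)^{2^{-i}}\qquad(0\le i\le n).\tag{23}$$

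Since $j\ge7$, we have $\hat h/\sqrt h\to\infty$. Together with $m\ge3$, this shows that

$$\tau_n\to\infty,\qquad \frac{\tau_{i+1}}{\tau_i}\to0,\qquad \frac{\tau_0}{P}\to0,\qquad \frac{\tau_0}{W}\to0,\qquad \frac{W}{\tau_i^2}\to0.\tag{24}$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$. We realize the added cosines by

$$z_t^i=a^{(i)}\psi(\chi_t)e^{\mathrm i(t-k-\tau_{i+1})/\tau_i}.$$

By (24), these amplitudes satisfy the hypotheses of Lemma 14, and $z^i$ is an oscillator with frequency $1/\tau_i$ and damping $1/W$. Its input is

$$g_t^i=\frac{a^{(i)}}W\,\Gamma(\chi_t)\,e^{\mathrm i(t-k-\tau_{i+1})/\tau_i},\qquad \Gamma(v)=W\big(\psi(v)-\psi(v+1/W)\big)-\psi(v).$$

The function $\Gamma$ vanishes at $0$ and has a Lipschitz constant independent of $W$.

The number $\ell_i=P/\tau_i$ is an integer, because both terms are powers of $2$. Hence

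$$|e^{\mathrm it/\tau_i}-e^{\mathrm it'/\tau_i}|\le\ell_i|e^{\mathrm it/P}-e^{\mathrm it'/P}|.$$

It follows that

$$W|[g^i]|^2\le C\frac{(a^{(i)}\ell_i)^2}{W}Q=C\varepsilon^2\frac{\hat h^2}{W}Q,$$

with $C$ independent of $\varepsilon$. The signal is nonnegative on the final ramp, and all frequencies and dampings are at most $1/\tau_n$. Lemma 13 thus gives a trajectory in $\mathbb R^{2m+2n+1}$ with

$$\Sigma_3\ge c_\varepsilon\frac{h^2}{\tau_n}[\chi^{\tau_n}]^2-C\varepsilon^2\frac{\hat h^2}{W}Q,\qquad c_\varepsilon>0.$$

Fix $\varepsilon$ so small that (22) absorbs the negative term. The direct sum has dimension $2(m+j+n+2)$ and a bounded initial point. Lemma 11 and (23) give

$$E_d(k)^2\ge\frac{ch^2}{\tau_n}\ge ck^{-1/2}h^{1+4/(j+2)+2^{-n-1}}.$$

This proves (ii). $\square$

**Corollary 17.** *Assume (4). There is an absolute constant $A$ such that (5) holds for every $d\ge2$ and all $k\ge k_0(d,\gamma,\lambda)$.*

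*Proof.* In Theorem 9, take $n=\lceil\log_2d\rceil$. The exponent is $1/4+1/d-O(d^{-2}\log d)$.

For large $d$, take $j=n=\lceil\sqrt d\rceil$ and $m=\lfloor d/2\rfloor-2j-2$ in Theorem 16(ii). The exponent is $1/4+1/d+O(d^{-3/2})$.

For the finitely many remaining $d$, the real oscillator $z_t=(1-1/k)^t$, together with (19) and Lemma 11, gives $E_d(k)\ge ck^{-1/2}$. Increasing $A$ covers these dimensions and absorbs the constant and logarithmic factors for large $k$. $\square$

## 5. Application to Nonnegatively Constrained Problems

In Section 4, $T$ is a subdifferential and $S$ is obtained by extension. The bound in Theorem 16(i) can also be obtained with explicit operators, where $S$ encodes the nonnegativity constraint used in [2].

**Problem 18.** Let $T$ be a $d\times d$ matrix with positive definite symmetric part, let $B:\mathbb R^2\to\mathbb R^d$ be linear, and let $u\in\mathbb R^2$. Find $x$ such that

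$$0\le x\ \perp\ (\mathrm{Id}+B^*TB)x-u\ge0.$$

This is (2) with $S=N_{\mathbb R^2_+}$.

**Theorem 19.** *Assume (4), and let $d=2m+1$ with $m\ge1$. For every sufficiently large $k$, there is an instance of Problem 18 with $\|B\|=1$ and $\|y_0-y^*\|=1$ for which (3) satisfies*

$$\|x_k-x^*\|\ge ck^{-1/4-3/(4m+4)}.$$

*For $d=7$, the right-hand side is $ck^{-7/16}$.*

*Proof.* Take the oscillators of Lemma 15 with $h=C_2k^{-1/(m+1)}$. Write their joint state as $L^ty_0$, where $L$ multiplies the $j$th block by $\zeta_j$. Their signal is $s_t=\langle v,L^ty_0\rangle$ for a vector $v$ with $\|v\|^2=m+1$.

Put $w_j=(1-\zeta_j)/\lambda$. Since $4c_1<\lambda$, we have $\operatorname{Re}w_j>|w_j|^2$. Let $T$ multiply the $j$th block by $\gamma(1-w_j)/w_j$, which has positive real part. Then $J_{\gamma T^{-1}}$ multiplies that block by $1-w_j$, and (3) becomes

$$y_{t+1}=Ly_t+\lambda\gamma J_{\gamma T^{-1}}Bx_t.\tag{25}$$

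Choose a unit vector $v'\perp v$, and set

$$b=\big(4\lambda\gamma(m+1)\tau\big)^{-1/2},\qquad Bx=-bx^{1}v+x^{2}v',\qquad u=(-bs_{k-\tau},-\|y_0\|).$$

For large $k$, we have $\|B\|=1$. Since $u\le0$, we can take $y^*=0$ and $x^*=0$. Thus $\|y_t\|\le\|y_0\|$, and the two coordinates of $x_t$ are

$$x_t^{1}=b\big(\langle v,y_t\rangle-s_{k-\tau}\big)_+,\qquad x_t^{2}=0.$$

The ramp property gives $x_t=0$ for $t\le k-\tau$. Let $X=\max_{t\le k}x^{1}_t$ and $\bar h=s_k-s_{k-\tau}\ge ch$. By (25), $|\langle v,y_t\rangle-s_t|\le X/(4b)$ for $t\le k$. Hence $X\le b\bar h+X/4$, and

$$x_k^{1}\ge b\bar h-X/4\ge\tfrac23b\bar h\ge ch/\sqrt\tau.$$

Use $\tau\asymp\sqrt{kh}$, and divide $u$ and $y_0$ by $\|y_0\|\le C$. $\square$

**Remark 20.** By Theorems 16(i) and 19, for $d\ge7$ the uniform rate $k^{-1/2}$ does not follow from assuming that just one of $S$ and $T$ is a subdifferential, whichever one it is.

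## 6. Conclusions

For constant admissible parameters, the worst-case primal error of (3) decays polynomially faster than $k^{-1/4}$ in every finite dual dimension $d$. The gain in the exponent is $1/d+O(d^{-3/2})$. The upper bound rests on the fact that the dual orbit has at most $d/2$ significant pairs of frequencies. The lower bound uses almost that many oscillators to postpone a large error until step $k$.

Our estimates do not give the exact exponent for an individual $d$, and they do not decide whether the rate $k^{-1/2}$ can fail below dimension $7$. Since the examples depend on $k$, it also remains open whether a single finite-dimensional problem can be this slow along an infinite subsequence.
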